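# Short Resolution Refutations for Small-Domain Encodings of Mostly-Difference Presburger Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-domain method decides a quantifier-free Presburger formula by writing its variables in binary and calling a SAT solver. Seshia and Bryant showed that few bits suffice when all but $k$ constraints are difference constraints, and those $k$ have at most $w$ variables and coefficients of magnitude at most $a$. We ask whether the same parameters control the cost of *refuting* the Boolean formula. For encodings built from ripple-carry adders and comparators, we prove that every unsatisfiable conjunction has a resolution refutation of size $(2+akw)^{O(kw)}$ times a fixed polynomial in the input length and the number of bits. Consequently, resolution on the encoding simulates, with this overhead, every lazy refutation whose lemmas use only the atoms of the input. For difference logic the overhead is polynomial, even with constants written in binary. When sums are evaluated from left to right, we also prove a worst-case lower bound of $(2a)^{\Omega(kw)}$, for $k\ge2$, $w\ge3$, large $kw$, and $a\le 2^{kw}$.

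## 1. Introduction

A formula of *quantifier-free Presburger arithmetic* (QFP) is a Boolean combination of linear inequalities over integer variables. A SAT solver can be used on such a formula in two ways. A *lazy* procedure gives it only the Boolean structure, and a separate arithmetic solver supplies lemmas that exclude inconsistent sets of inequalities. A *small-domain* procedure replaces each integer by $S$ bits and each inequality by a circuit, which leaves all the arithmetic to the SAT solver.

Seshia and Bryant [SB05] observed that formulas from software verification consist mainly of difference constraints. Suppose that there are $n$ variables, that constants have magnitude at most $b$, and that there are $k$ non-difference constraints, each with at most $w$ variables and coefficients of magnitude at most $a$. They proved that
$$S=O(\log n+\log(b+1)+k\log(2aw))$$
bits suffice. On some of their benchmarks the resulting procedure was far faster than lazy ones.

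Their theorem bounds the size of the encoding. On an unsatisfiable input, however, a clause-learning solver must also produce a resolution refutation, and a small encoding need not have a small one. Even a negative cycle of difference constraints raises the issue. A lazy procedure dismisses it with one lemma, whereas its encoding is a grid of adder cells, and resolution cannot introduce new adders to sum the constraints. This suggests the following question.

> *Can the small-domain encoding destroy a short lazy proof, and do $k$, $w$ and $a$ control the loss?*

We answer it for ripple-carry encodings. Below, $T$ is a bit length that is polynomial in $S$ and the length of the input.

- Every inconsistent set of literals can be refuted at the bit level in size $(2+akw)^{O(kw)}n^{O(1)}T^3$ (Theorem 3). This includes sets that have rational solutions but no integer solution.
- Resolution on the encoding therefore simulates, with this overhead, all lazy refutations over the input atoms, however powerful the arithmetic solver (Theorem 4). For fixed $k,w,a$ the simulation is polynomial, with a degree independent of these parameters.
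- For $k\ge2$, $w\ge3$, large $kw$, and $a\le2^{kw}$, some conjunctions need size $(2a)^{\Omega(kw)}$ when sums are evaluated from left to right (Theorem 5). If also $a\ge kw$, the two bounds agree up to the constant in the exponent.

Thus the width $w$, which enters the number of bits logarithmically, enters the worst-case size of refutations exponentially.

**Related Work.** The closest earlier work falls into three groups.

- *Lazy proofs.* Robere, Kolokolova and Ganesh [RKG18] model lazy solvers by resolution with theory lemmas. Hadarean, Horn and King [HHK15] prove exponential lower bounds for lemmas over the input atoms, generalizing the known "diamond" examples. They note that their bounds do not extend to bit-level encodings. We know of no earlier simulation of lazy arithmetic proofs in the binary encoding with the overhead obtained here.
- *Short bit-level proofs.* Variable elimination [DR94] gives two generic bounds. Eliminating one bit position at a time, as automata for arithmetic do [WB95], gives a bound exponential in the number of constraints. Eliminating one integer at a time gives a bound exponential in $S$. Beame and Liew [BL19] obtain polynomial proofs of multiplier identities by reasoning inside strips of logarithmically many columns, and Singh et al. [SLVG26] generalize their method. We borrow the idea of a strip. The additional difficulty here is that a strip does not determine the slack of an inequality until the higher bits of that slack have been bounded.
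- *Lower bounds.* Chew et al. [CCSS24] show that comparing two randomly ordered parity computations is hard for resolution. Liew [Lie26] proves hardness for associativity of multiplication. Our lower bound uses the method of Ben-Sasson and Wigderson [BW01] and Tseitin constraints modulo 3 (see [BGIP01]). Its new part is the packing of about $kw\log(2a)$ such constraints into $k$ inequalities.

**Outline of the paper.** Section 2 fixes the encoding and recalls facts about resolution. Section 3 treats difference constraints, then mostly-difference conjunctions, then arbitrary formulas. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Background

### 2.1. Preliminaries

A *form* is an expression $f=\sum_j a_jx_j+c$ with integer coefficients. An *atom* is an inequality $f\ge0$ with $f$ non-constant. An equation counts as two atoms. A *literal* is an atom or its negation $-f-1\ge0$. It is a *difference* literal if its linear part is $x_i-x_j$ or $\pm x_i$.

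Throughout, $\Phi$ is the formula actually encoded, so any substitution used to make variables non-negative has already been made. It has parameters $n\ge2$, $k$, $w$, $a$, $b$ as above. If $k=0$, put $a=w=1$. Logarithms are to base 2.

**Definition 1.** The encoding $E_S(\Phi)$ represents each variable by $S\ge1$ unsigned bits. It contains a *skeleton*, which is a CNF expressing the Boolean structure of $\Phi$ using one Boolean variable per atom. For a conjunction, the skeleton consists of unit clauses. It also contains the following circuit for each atom $\sum_j a_jx_j+c\ge0$.

1. For each 1 in position $h$ of the binary expansion of $|a_j|$, there is an *operand* $2^hx_j$ with the sign of $a_j$. If $c\ne0$, there is an operand $|c|$ with the sign of $c$.
2. The positive operands are summed by an arbitrary binary tree of ripple-carry adders, and so are the negative operands. Each adder keeps its last carry as its top output bit. An empty sum is zero.
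3. A ripple comparator computes the borrows in subtracting the second sum from the first. The variable of the atom is the negation of the last borrow.

Each full adder and each comparator cell is described by clauses on its input and output wires.

Let $T$ be the least integer such that all these bit-vectors have length at most $T$ and $2^T>(n+1)(2^S+b+1)$. Then
$$T=O(S+\log n+\log(b+1)+w\log(2a)).$$
We call bit position $t$ *column* $t$. Vectors are padded with constant zeros, and borrows pass unchanged through padded columns.

**Definition 2.** A *lemma* is a clause over the atoms of $\Phi$ that is valid over the integers. A *lazy refutation* is a resolution refutation of the skeleton together with lemmas.

The *size* of a derivation is its number of clauses. In particular, a lemma costs one unit, however hard it is to verify. We allow weakening, which does not shorten refutations.

### 2.2. Previous Results

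We use three standard facts about resolution.

1. Substituting constants or variables for variables does not increase refutation size.
2. A refutation of a CNF together with consistent unit clauses $\lambda_1,\dots,\lambda_s$ yields a derivation of $\neg\lambda_1\vee\dots\vee\neg\lambda_s$ from the CNF, of the same size up to a constant factor.
3. A predicate on $u$ Boolean variables can be written as at most $2^u$ clauses. If clauses on those variables imply it, it can be derived from them in size $2^{O(u)}$. We call this a *step on $u$ variables*.

Let $V$ be a set of integer variables. A *$W$-window* consists of their bits in columns $t,\dots,t+W-1$, for some $0\le t\le T$. A condition on $V$ is *$W$-local* if it is a conjunction of predicates, each on one window. The following is an instance of directional resolution [DR94].

**Proposition 1.** *Suppose that $W$-local conditions on $V$ have been derived, and that they imply another $W$-local condition on $V$, possibly false. Then that condition can be derived in $O(T)$ steps on $|V|(W+1)$ variables.*

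*Proof.* Let $P_t$ be the conjunction of the given predicates on window $t$. Let $A_t$ say that an assignment to this window extends to the lower columns so as to satisfy $P_0,\dots,P_t$. Then $A_0=P_0$, and $A_t$ follows from $A_{t-1}$ and $P_t$ in one step. Symmetrically, derive the predicate $A'_t$ saying that the assignment extends to the higher columns so as to satisfy $P_t,\dots,P_T$.

The two extensions concern disjoint columns. An assignment satisfying $A_t\wedge A'_t$ therefore extends to a solution of all the given conditions. Hence the required predicates on window $t$ follow in one more step. ∎

We call this derivation a *sweep*. The lower bound relies on the following theorem.

**Theorem 1** ([BW01]). *Suppose that an unsatisfiable CNF has $\nu$ variables and at most $\omega_0$ literals per clause, and that each of its refutations contains a clause with at least $\omega\ge\omega_0$ literals. Then each refutation has size $2^{\Omega((\omega-\omega_0)^2/\nu)}$.*

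## 3. Main Theoretical Results

In Sections 3.1 and 3.2, $\Gamma$ is a set of literals of $\Phi$, no two complementary, with no solution in $\{0,\dots,2^S-1\}^n$. Derivations start from the circuit clauses and the unit clauses asserting $\Gamma$. We add to $\Gamma$ the *range literals* $x_j\ge0$ and $2^S-1-x_j\ge0$, which come with no clauses. So enlarged, $\Gamma$ has no integer solution.

### 3.1. Refuting a System of Difference Constraints

Construct a graph whose nodes are the variables and one further node $o$, standing for zero. A literal $x-y+c\ge0$ of $\Gamma$ is an edge from $x$ to $y$ of weight $c$. A *path form* is the sum of the forms along a simple path or simple cycle. It has at most two variables, but in general there is no circuit for it.

Put $L=aw+2$. Every literal and every path form $g=\sum_j a_jx_j+c$ satisfies $\sum_j|a_j|+1\le L$ and $|c|<2^T$. Define its *truncation* at level $t$ by
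$$g_t=\sum_j a_j\lfloor x_j/2^t\rfloor+\lfloor c/2^t\rfloor .$$
Then $g_0=g$, and $g_T$ is a constant in $\{-1,0\}$. The quantity $d_t=g_t-2g_{t+1}$ depends only on column $t$. Directly from the definition,
$$|d_t|\le L,\qquad |g_t-g/2^t|<L,\tag{1}$$
$$g_t+g'_t\le(g+g')_t\le g_t+g'_t+1.\tag{2}$$

For $M\ge L$, a *band of size $M$* is a condition $\alpha\le g_\tau\le\beta$ with $|\alpha|,|\beta|\le M$. Although a band involves all the columns from $\tau$ upward, it is local.

**Proposition 2.** *Let $W$ be least with $2^{W-1}>3M$, and let $\langle g\rangle_t$ be the residue of $g_t$ modulo $2^W$ in $[-2^{W-1},2^{W-1})$. A band $\alpha\le g_\tau\le\beta$ of size $M$ is equivalent to the $W$-local condition*
$$\alpha\le\langle g\rangle_\tau\le\beta,\qquad |\langle g\rangle_t|\le M\quad(\tau<t\le T).\tag{3}$$

*Proof.* The residue $\langle g\rangle_t$ depends only on window $t$. If $|g_t|\le M$, then $|g_{t+1}|\le(M+L)/2\le M$. So the band implies that $|g_t|\le M$ and $g_t=\langle g\rangle_t$ for all $t\ge\tau$, which gives (3).

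Conversely, assume (3). We have $g_T=\langle g\rangle_T$. If $t\ge\tau$ and $g_{t+1}=\langle g\rangle_{t+1}$, then $|g_t|\le2M+L<2^{W-1}$, so $g_t=\langle g\rangle_t$. Downward induction gives the band. ∎

To *derive a band* means to derive (3). By Proposition 1, any true implication between bands of size $M$ in $v$ integer variables costs $O(T)$ steps on $O(v\log M)$ variables.

The next proposition is the only place where the upper bound uses the circuits. Put $\kappa_0=0$, and $\kappa_t=3L$ for $t>0$.

**Proposition 3.** *Let $f\ge0$ be a literal of $\Gamma$ with $v$ variables, and let $M\ge3L$. From $|f_\tau|\le M$ one can derive $-\kappa_\tau\le f_\tau\le M$ in $O(T)$ steps on $O(v\log M)$ variables.*

*Proof.* We first construct integer-valued functions $\gamma_0,\dots,\gamma_T$, each of $O(v\log L)$ Boolean variables, with three properties:

- (i) $|\gamma_t|\le\kappa_t$ under every assignment;
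- (ii) the cells in column $t$ imply $\gamma_t+d_t-2\gamma_{t+1}\in\{0,1\}$;
- (iii) the unit clause asserting the literal, together with the clauses defining its atom variable, implies $f_T+\gamma_T=0$.

Suppose that the literal is an atom. Let $q_t$ be the sum of the carries entering column $t$ in the positive tree, minus those in the negative tree, minus the entering borrow. Let $F_t$ be the signed sum of $\lfloor y/2^t\rfloor$ over the operands $y$. Set
$$\gamma_t=q_t+F_t-f_t .$$
The expression $\lfloor2^hx/2^t\rfloor-2^h\lfloor x/2^t\rfloor$ depends on at most $h$ bits of $x$, those immediately below column $t$. There are $O(v\log L)$ operands, so $\gamma_t$ has the stated number of arguments.

There are also at most $L$ operands. Hence $|q_t|\le L$, and both $F_t$ and $f_t$ are within $L$ of $f/2^t$. Since $\gamma_0=0$, this proves (i).

The signed sum of the operand bits in column $t$ is $F_t-2F_{t+1}$. Adding the equations of the cells in that column shows that
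$$q_t+(F_t-2F_{t+1})-2q_{t+1}$$
is the difference bit of the subtraction, and so lies in $\{0,1\}$. This expression equals $\gamma_t+d_t-2\gamma_{t+1}$, proving (ii). Finally, $f_T+\gamma_T=q_T$ is minus the last borrow, proving (iii).

For the negated atom, $f_t$ is replaced by $-f_t-1$ and $d_t$ by $1-d_t$. Replacing $\gamma_t$ by $-\gamma_t$ then gives (i)–(iii). For a range literal, $d_t\in\{0,1\}$ and $f_T=0$, so we take $\gamma_t=0$.

Now derive $\langle f\rangle_t+\gamma_t\ge0$ for $t=T,\dots,\tau$. The case $t=T$ follows from (iii). For $t<T$, the available predicate $|\langle f\rangle_{t+1}|\le M$ turns the congruence $\langle f\rangle_t\equiv2\langle f\rangle_{t+1}+d_t\pmod{2^W}$ into an equality. By (ii),
$$\langle f\rangle_t+\gamma_t\ge2\bigl(\langle f\rangle_{t+1}+\gamma_{t+1}\bigr)\ge0 .$$
This is one step on $O(v\log M)$ variables. At $t=\tau$, property (i) gives $\langle f\rangle_\tau\ge-\kappa_\tau$. ∎

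We next extend this to path forms. Adding the truncated inequalities along a path accumulates an error proportional to its length. We remove that dependence by working logarithmically many columns lower.

**Proposition 4.** *Let $g$ be a path form, and let $M\ge5L$. From $|g_\tau|\le M$ one can derive*
$$-5L\le g_\tau\le M\ \text{ if }\tau>0,\qquad 0\le g_0\le M\ \text{ if }\tau=0,\tag{4}$$
*in $O(nT^2)$ steps on $O(\log(nM))$ variables.*

*Proof.* Write $g=f^1+\dots+f^\ell$ in path order, where $\ell\le n+1$. Put
$$\sigma=\max(0,\tau-\lceil\log\ell\rceil),\qquad M_1=4\ell M,\qquad M_2=M_1+3L\ell .$$
By (1), $|g_t|+L\le2(|g_{t+1}|+L)$. The hypothesis therefore implies $|g_t|\le M_1$ for $\sigma\le t\le\tau$. It also implies this for $t>\tau$, as in Proposition 2.

For $t=T,T-1,\dots,\sigma$, perform three stages.

1. For each $i$, derive $|f^i_t|\le3M_2$. This is trivial for $t=T$. Otherwise it follows by a sweep from stage 3 at level $t+1$. Proposition 3 then gives $-\kappa_t\le f^i_t\le3M_2$.
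2. For each prefix or suffix of the path, with $i$ edges and sum $u$, derive
$$-i\kappa_t\le u_t\le i(3M_2+1).$$
By (2), each such band follows from the band for one edge fewer and stage 1. This takes a sweep on at most three integer variables.
3. For each $i$, write $g=u+f^i+u'$, where $u$ is a prefix sum and $u'$ a suffix sum, either possibly zero. By (2) and stage 2,
$$f^i_t\le g_t-u_t-u'_t\le M_1+3L\ell=M_2.$$
A sweep on at most four integer variables therefore gives $|f^i_t|\le M_2$.

At the end, stage 2 has established $g_\sigma\ge-\ell\kappa_\sigma$. If $\sigma=0$, then $g\ge0$, and (4) follows from (1). Otherwise $2^{\tau-\sigma}\ge\ell$, and (1) gives in turn
$$g/2^\sigma>-4L\ell,\qquad g/2^\tau>-4L,\qquad g_\tau>-5L.$$
In both cases a final sweep derives (4).

We used $O(\ell T)$ sweeps and applications of Proposition 3, all on bands of size $O(\ell^2M)$. ∎

**Theorem 2.** *If the graph of $\Gamma$ has a negative cycle, as it does whenever $k=0$, then $\Gamma$ has a refutation of size $n^{O(1)}T^3$.*

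*Proof.* Only difference literals are needed, so we may take $L=3$. Let $M=11L$, and let $g$ be the form of a simple negative cycle. It is a negative constant, as are all its truncations. The band $|g_T|\le M$ is trivial.

From $|g_\tau|\le M$ with $\tau>0$, Proposition 4 gives $g_\tau\ge-5L$. This implies $-11L\le g_{\tau-1}<0$, so we can continue at level $\tau-1$. At level 0 we obtain $g\ge0$, which is false. There are $O(nT^3)$ steps in all, each on $O(\log n)$ variables. ∎

### 3.2. Refuting a Sparse System of Mainly Difference Constraints

Assume now that there is no negative cycle. Let $V$ be the set of variables occurring in non-difference literals of $\Gamma$, and put $N=|V|\le kw$. The *core* consists of the forms of those literals, together with the form of one shortest path for each ordered pair of distinct nodes of $V\cup\{o\}$. These paths exist because of the range literals. The core has $r\le k+N(N+1)$ forms, all in the variables $V$.

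**Proposition 5.** *No point of $\mathbb Z^V$ makes every core form non-negative.*

*Proof.* Let $\xi$ be such a point, and put $\xi_o=0$. Give each node $y$ the value
$$\min_{x\in V\cup\{o\}}\bigl(\xi_x+\operatorname{dist}(x,y)\bigr).$$
The triangle inequality shows that these values satisfy every edge. They agree with $\xi$ on $V\cup\{o\}$, because there the core gives $\xi_y\le\xi_x+\operatorname{dist}(x,y)$. They are thus an integer solution of $\Gamma$, a contradiction. ∎

We shall keep a band for each core form and repeatedly lower the level of one of them. If none can be lowered, then each form is large at some point where the others are at worst slightly negative. An average of these points satisfies the core. To make the average integral, we fix a few low bits in advance. This device extends the familiar parity argument on midpoints, as used by Bell [Bel77].

**Theorem 3.** *Every set $\Gamma$ of literals of $\Phi$ with no solution in $\{0,\dots,2^S-1\}^n$ has a resolution refutation, from its unit clauses and the circuit clauses of $E_S(\Phi)$, of size*
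$$(2+akw)^{O(kw)}\,n^{O(1)}\,T^3 .$$
*All implied constants are absolute.*

*Proof.* A complementary pair is refuted immediately, and Theorem 2 handles a negative cycle. So we may use the core. Let $R$ be the least power of two with $R\ge r$, and put $M=13RL$.

Fix an assignment to the lowest $\min(S,\log R)$ bits of each variable in $V$, and assume it temporarily as unit clauses. We maintain a level $\tau_g$ for each core form $g$, such that (4) has been derived for $g$ at level $\tau_g$. Initially every $\tau_g$ is $T$, and there is nothing to derive.

Let $X\subseteq\{0,\dots,2^S-1\}^V$ be the set of points that have the chosen low bits and satisfy the current bands. By (1), on $X$ we have
$$g>-6L\,2^{\tau_g}\ \text{ if }\tau_g>0,\qquad g\ge0\ \text{ if }\tau_g=0.\tag{5}$$

*Claim. If $X\ne\emptyset$, then some $g$ with $\tau_g>0$ satisfies $|g_{\tau_g-1}|\le M$ throughout $X$.*

Suppose not, and consider any $g$ with $\tau_g>0$. On $X$ we have $g_{\tau_g-1}\ge-11L\ge-M$. There must therefore be a point $x^g\in X$ at which $g_{\tau_g-1}>M$. By (1),
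$$g(x^g)>(M-L)\,2^{\tau_g-1}\ge6RL\,2^{\tau_g}.\tag{6}$$

List exactly $R$ points of $X$, with repetitions allowed, including every $x^g$. Let $y$ be their average. All points of $X$ are congruent modulo $R$, so $y$ is integral. If $\tau_g=0$, then $g(y)\ge0$ by (5). If $\tau_g>0$, then (5) and (6) give
$$R\,g(y)>6RL\,2^{\tau_g}-(R-1)\,6L\,2^{\tau_g}>0 .$$
This contradicts Proposition 5 and proves the claim.

While $X\ne\emptyset$, choose $g$ as in the claim and derive $|g_{\tau_g-1}|\le M$ by a sweep on $V$. Then obtain (4) at level $\tau_g-1$, using Proposition 3 if $g$ is a non-difference literal and Proposition 4 otherwise. Decrease $\tau_g$ by one. After at most $rT$ such rounds $X$ must be empty, and a sweep gives the empty clause.

Each round has size at most
$$O(T)\,M^{O(N)}+O(nT^2)\,(nM)^{O(1)} .$$
There are at most $R^N$ assignments to the low bits. For each of them we obtain the clause that excludes it, and these clauses resolve to the empty clause in size $O(R^N)$. Since $r\le R\le M=(2+akw)^{O(1)}$ and $1\le N\le kw$, the bound follows. ∎

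Two features of this bound deserve comment.

- *Difference constraints.* Their number does not appear, and the exponent of $n$ is absolute. Windows of length about $\log n$ are used on at most four integer variables at a time.
- *Constants and domain size.* These enter only through the bit length $T$. A conservative choice of $S$ therefore costs only polynomially in this bound.

### 3.3. Refuting Arbitrary Quantifier-Free Presburger Formulas

**Theorem 4.** *If $\Phi$ has a lazy refutation of size $s$, in the sense of Definition 2, then for every $S\ge1$ the encoding $E_S(\Phi)$ has a resolution refutation of size*
$$s\cdot(2+akw)^{O(kw)}\,n^{O(1)}\,T^3 .$$

*Proof.* Tautological lemmas can be discarded. The negation of any other lemma is a set of literals with no integer solution. By Theorem 3 and the second fact of Section 2.2, the lemma can be derived from the circuit clauses within the stated overhead. Derive every lemma that is used, and then copy the lazy refutation. ∎

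**Remark.** There is no polynomial simulation in the other direction, even for $k=0$. The diamond formulas require exponentially many lemmas (see [HHK15]). With $S=O(\log n)$, their encodings have logarithmic pathwidth and hence polynomial refutations. For difference logic, resolution on the encoding is therefore strictly stronger than lazy refutation over the input atoms.

## 4. Limits to Improvement

We now show that the exponential factor is necessary. A sum is evaluated *from left to right* if its adder tree is a chain that follows the written order of its terms.

**Theorem 5.** *There are constants $K_0$ and $\eta>0$ with the following property. Let $k\ge2$, $w\ge3$, $kw\ge K_0$ and $1\le a\le2^{kw}$. There is a conjunction $\Phi$ with no integer solution such that:*

1. *$\Phi$ has $O(kw)$ variables and atoms, and its constants are bounded by some $b=O(akw)$;*
2. *at most $k$ atoms are not difference atoms, and each has at most $w$ variables and coefficients of magnitude at most $a$;*
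3. *if $2^S>b$ and sums are evaluated from left to right, every resolution refutation of $E_S(\Phi)$ has size at least $(2a)^{\eta kw}$.*

A lazy procedure refutes this conjunction with a single lemma. The proof occupies the rest of the section.

### 4.1. A Layered Expander

There are constants $d$ and $\varepsilon>0$ such that, for all large $q$, some graph $H$ on $\{0,\dots,q-1\}$ has maximum degree at most $d$ and at least $\varepsilon\min(|U|,q-|U|)$ edges on the boundary of each vertex set $U$ (see [HLW06]). Orient $H$ arbitrarily.

For $1\le h\le q$, define a graph $G$ on the pairs $(v,t)$ with $v\in H$ and $0\le t<h$. Each *layer* $t$ is a copy of $H$. Put $s_v=v\bmod h$. If $s_v\ne0$, add a *vertical* edge from $(v,t)$ to $(v,t+s_v)$ whenever $t+s_v<h$. The degrees of $G$ are at most $D=d+2$.

**Proposition 6.** *Every vertex set $U$ of $G$ has $\Omega(\min(|U|,qh-|U|))$ boundary edges. In particular, $G$ is connected.*

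*Proof.* Let $U$ have $\partial$ boundary edges, and let $U^*$ be the union of the $j$ layers in which $U$ holds a majority. Expansion of $H$ gives $|U\triangle U^*|\le\partial/\varepsilon$. Only vertical edges lie on the boundary of $U^*$, and each vertex meets at most two vertical edges. So $U^*$ has at most $\partial+2\partial/\varepsilon$ boundary edges.

Any two layers are joined by at least $\lfloor q/h\rfloor\ge q/(2h)$ edges. So $U^*$ has at least $j(h-j)q/(2h)\ge q\min(j,h-j)/4$ boundary edges. Therefore
$$\min(|U|,qh-|U|)\le q\min(j,h-j)+\partial/\varepsilon\le(4+9/\varepsilon)\,\partial .\qquad∎$$

Give each edge $e$ of $G$ an unknown $z_e\in\{0,1,2\}$. For a vertex $p$, put
$$\sigma_p=\sum_{e\text{ leaving }p}z_e+2\sum_{e\text{ entering }p}z_e\le4D .$$
Let $\beta_p=6D$, except that $\beta_p=6D+1$ at one vertex. Let $C_p$ be the constraint $\sigma_p\equiv\beta_p\pmod3$.

These constraints are inconsistent, since $\sum_p\sigma_p\equiv0\pmod 3$. Every proper subset of them is consistent: root a spanning tree at an omitted vertex, and choose the values of its edges from the leaves upward.

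### 4.2. Packing the Constraints

Fix a power $B$ of 4 with $B>6D+1$, and set
$$q=\left\lfloor\frac{\lfloor k/2\rfloor(w-2)}{2d+7}\right\rfloor,\qquad h=\min\bigl(q,\,1+\lfloor\log_Ba\rfloor\bigr).$$
The hypotheses give $q=\Theta(kw)$ and $h=\Omega(\log(2a))$. Layer $t$ will occupy digit $t$ of integers written in base $B$.

For each vertex $v$ of $H$, form a *block* of at most $2d+7$ terms:

- a variable $X_e$, once for each edge $e$ of $H$ leaving $v$ and twice for each edge entering $v$;
- if $s_v\ne0$, a variable $Z_v$ once and $B^{s_v}Z_v$ twice;
- a variable $Y_v$ three times;
- last, a *filler* variable, fixed by difference atoms to $B^h-\sum_t\beta_{(v,t)}B^t$.

Use a separate copy of a variable for each occurrence, and equate the copies by difference atoms.

Concatenate the blocks in the order $v=0,\dots,q-1$. Divide the resulting list into $m\le\lfloor k/2\rfloor$ consecutive groups of at most $w-2$ terms. With new variables $P_0,\dots,P_m$, complete $\Phi$ by the equations
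$$P_0=0,\qquad P_{i-1}+(\text{terms of group }i)=P_i\quad(1\le i\le m),\qquad P_m=qB^h .$$
Parts 1 and 2 of the theorem hold with $b=qB^h$.

The conjunction forces the non-filler terms to sum to $\sum_{v,t}\beta_{(v,t)}B^t$. As $B\equiv1\pmod3$, this number is $1$ modulo 3. But each of $X_e$, $Z_v$ and $Y_v$ has total coefficient divisible by 3. Hence $\Phi$ has no integer solution.

### 4.3. Bounding the Refutation Size

We associate with each $z\in\{0,1,2\}^{E(G)}$ an assignment $\alpha(z)$ to the variables of $E_S(\Phi)$. For $t<h$ and $p=(v,t)$, define digits as follows.

- Digit $t$ of $X_e$ is the value of the copy of $e$ in layer $t$.
- Digit $t$ of $Z_v$ is the value of the vertical edge leaving $p$, or zero if there is none.
- Digit $t$ of $Y_v$ is $y_p=\lfloor(\beta_p-\sigma_p)/3\rfloor$.

Higher digits are zero, copies receive equal values, and fillers receive their prescribed constants. The $t$-th digits of the non-filler terms of block $v$ depend only on the edges at $p$. Their sum is
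$$\sigma_p+3y_p\le\beta_p<B,\tag{7}$$
and it equals $\beta_p$ exactly when $C_p$ holds.

All coefficients are powers of two, so each term is a single operand. Each adder output and each $P_i$ thus represents a running sum of the list. Assign $vB^h$ to the running sum before block $v$. Within the block, assign the true running sums, with one exception: after the last non-filler term, assign the constant
$$vB^h+\sum_t\beta_{(v,t)}B^t.$$
Adding the filler then gives $(v+1)B^h$, as required. All these values fit because $2^S>b$.

Give each carry the value computed from the inputs of its adder. Every comparator receives two equal vectors, so set all borrows to zero and all atom variables to true. The assignment has two properties.

- **(A)** *Each Boolean variable depends only on the edges at one vertex of $G$.* By (7), no carry crosses a digit boundary when a non-filler term is added. Wires above the lowest $h$ digits are constant, and so are all wires of an adder that adds a filler.
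- **(B)** *Each clause either holds for all $z$, or holds whenever one particular $C_p$ does.* Only the cells in digit $t<h$ of an adder for the last non-filler term of a block $v$ can be incorrect. They are correct when $C_{(v,t)}$ holds.

Identify Boolean variables that are the same function of $z$, and substitute the constant ones. This does not increase refutation size. By (A), the resulting CNF has at most $2^{3^D}qh=O(qh)$ variables. Its clauses have bounded length.

For a clause $C$, let $\mu(C)$ be the least number of constraints $C_p$ that together force $\alpha(z)$ to satisfy $C$. By (B), initial clauses have $\mu\le1$. The empty clause has $\mu=qh$, and $\mu$ is subadditive under resolution. Every refutation therefore contains a clause $C$ with
$$qh/3\le\mu(C)\le2qh/3.$$

Let $U$ be a set of vertices attaining $\mu(C)$, and let $e$ be a boundary edge with endpoint $p\in U$. By minimality, some $z$ satisfies the constraints of $U\setminus\{p\}$ while $\alpha(z)$ falsifies $C$. Since 1 and 2 are invertible modulo 3, we can change $z_e$ so that $C_p$ holds. This affects no other constraint of $U$, so $C$ becomes true. Thus some variable of $C$ depends on $z_e$.

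Each variable depends on at most $D$ edges. By Proposition 6, $C$ has $\Omega(qh)$ literals. Theorem 1 now gives size $2^{\Omega(qh)}=(2a)^{\Omega(kw)}$, which proves Theorem 5. ∎

## 5. Conclusions and Future Work

The parameters that Seshia and Bryant introduced to bound solutions also bound the loss in passing from lazy proofs over the input atoms to resolution proofs of ripple-carry encodings. Under the hypotheses of Theorem 5, and with $a\ge kw$, the worst-case loss is $a^{\Theta(kw)}$ up to polynomial factors.

Three questions remain.

- For bounded coefficients, the exponent lies between $\Omega(kw)$ and $O(kw\log(kw))$. We do not know which is correct.
- We have not treated other circuits, such as carry-lookahead adders. The upper bound extends to any encoding for which Proposition 3 holds.
- Our upper bounds concern the existence of refutations. A clause-learning solver with restarts and ideal decisions can match them up to a polynomial [PD11]. Whether a practical branching rule can do so is open.

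## References

[Bel77] D. E. Bell. A theorem concerning the integer lattice. *Studies in Applied Mathematics* 56, 1977.

[BGIP01] S. Buss, D. Grigoriev, R. Impagliazzo, and T. Pitassi. Linear gaps between degrees for the polynomial calculus modulo distinct primes. *J. Computer and System Sciences* 62, 2001.

[BL19] P. Beame and V. Liew. Toward verifying nonlinear integer arithmetic. *J. ACM* 66, 2019. arXiv:1705.04302.

[BW01] E. Ben-Sasson and A. Wigderson. Short proofs are narrow—resolution made simple. *J. ACM* 48, 2001.

[CCSS24] L. Chew, A. de Colnet, F. Slivovsky, and S. Szeider. Hardness of random reordered encodings of parity for resolution and CDCL. In *AAAI*, 2024.

[DR94] R. Dechter and I. Rish. Directional resolution: the Davis–Putnam procedure, revisited. In *KR*, 1994.

[HHK15] L. Hadarean, A. Horn, and T. King. A concurrency problem with exponential DPLL(T) proofs. arXiv:1506.01602, 2015.

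[HLW06] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS* 43, 2006.

[Lie26] V. Liew. Associativity of multiplication is hard for resolution. arXiv:2610.08988, 2026.

[PD11] K. Pipatsrisawat and A. Darwiche. On the power of clause-learning SAT solvers as resolution engines. *Artificial Intelligence* 175, 2011.

[RKG18] R. Robere, A. Kolokolova, and V. Ganesh. The proof complexity of SMT solvers. In *CAV*, 2018.

[SB05] S. A. Seshia and R. E. Bryant. Deciding quantifier-free Presburger formulas using parameterized solution bounds. *Logical Methods in Computer Science* 1(2:6), 2005.

[SLVG26] S. Singh, V. Liew, M. Vinyals, and V. Ganesh. Proofdoors and the efficiency of CDCL solvers. arXiv:2603.26286, 2026.

[WB95] P. Wolper and B. Boigelot. An automata-theoretic approach to Presburger arithmetic constraints. In *SAS*, 1995.
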